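# Covering a Uniformly Mixing Sample by I.I.D. Samples, with Application to Regression Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_1,\dots,X_n$ be identically distributed in a standard Borel space, with uniform mixing coefficient $\phi(q)\le 1/20$ at one lag $q\le n$. We prove that the whole sample is almost surely contained in a union of i.i.d. samples from the same law. Their sizes are Poisson with means $(n/q)e^{-k/(C_0q)}$, $k\ge1$, where $C_0$ is an absolute constant, and they may depend on one another. Stationarity, joint densities and a mixing rate are not required. The geometric decay is optimal up to constants, and no rate of absolute regularity can replace the hypothesis. Moment bounds for increasing subadditive statistics therefore transfer from independent to uniformly mixing data. We apply this to least squares regression over bounded classes that contain the regression function, with conditionally independent sub-Gaussian errors.

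**Key words:** Uniformly mixing . coupling . Poisson sample . spread measure . Gaussian complexity . least squares . wavelets

## 1. INTRODUCTION

Results on curve estimation are usually proved for independent observations and then extended to dependent ones, one estimator at a time. A standard setting is the random design model

$$Y_t=r(X_t)+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$

in which the errors are independent and centred given the design.

Antoniadis, Grégoire and McKeague [1] studied the wavelet-kernel estimator of $r$ for independent data. Afshari [2] considered it for a uniformly mixing design with $\sum_s\phi^{1/2}(s)<\infty$. For least squares, Baraud, Comte and Viennet [3], Chen and Christensen [4] and Ziemann and Tu [5] recover the rates of the independent case under polynomial or geometric conditions on the dependence. These results raise a question about the design itself. Can a uniformly mixing sample be assembled from i.i.d. samples, so that bounds for independent data apply directly?

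An $m$-dependent sample splits into $m+1$ independent samples, a device used by Hoeffding [6] and Janson [7]. Berbee's coupling [8] extends it to absolutely regular sequences. It produces $q$ samples with failure probability at most $n\beta(q)$, so $q$ must grow with $n$, and a slow rate gives nothing. For uniformly ergodic Markov chains one can use regeneration (Nummelin [9]) and group together the $j$-th points of the cycles. Popov and Teixeira [10] cover the range of a Markov chain by one i.i.d. sample when sums of its transition densities are controlled; see also de Bernardini, Gallesco and Popov [11]. Uniform mixing by itself supplies neither regeneration times nor transition densities.

In this paper we show that the geometric cover suggested by regeneration exists for every identically distributed uniformly mixing sequence, however slowly it mixes. If $\phi(q)\le1/20$ and $q\le n$, then Theorem 3.4 gives

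$$\sum_{t=1}^n\delta_{X_t}\le\sum_{k\ge1}\Pi_k\quad\text{almost surely}. \tag{1.2}$$

Here $\Pi_k$ is an i.i.d. sample from the law of $X_1$, with Poisson size of mean $\lambda_k=(n/q)e^{-k/(C_0q)}$. In particular $\sum\lambda_k=O(n)$ and $\sum\sqrt{\lambda_k}=O(\sqrt{nq})$. Theorem 3.5 deduces a comparison inequality for all increasing subadditive statistics, and Theorem 3.6 applies it to model (1.1).

One ingredient is borrowed: a spread random set can be covered by two Bernoulli random sets. This is the fractional form of a problem of Talagrand [12]. As we recall it, the result and its proof by a signed kernel are due to Li [13], and we include a full proof in Theorem 3.1. Geometric tails from repeated stopping are also classical under uniform mixing; see Peligrad [14]. The new step is the division of a uniformly mixing sample into spread pieces of geometrically decreasing intensity.

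## 2. PRELIMINARIES

Throughout, $X_1,\dots,X_n$ have a common law $\mu$ on a standard Borel space $\mathcal X$, and $\mathcal F_t=\sigma(X_1,\dots,X_t)$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$, and $C,c$ for positive absolute constants. Intervals of indices consist of integers. The probability space may be enlarged by independent randomization.

A sample is identified with its counting measure, such as $N_X=\sum_t\delta_{X_t}$. Thus $N\le N'$ means inclusion with multiplicities. A *Poisson sample of mean size $\lambda$* is

$$\Pi(\lambda)=\sum_{i=1}^{\nu}\delta_{Z_i},$$

where the $Z_i$ are i.i.d. with law $\mu$, and $\nu$ is an independent Poisson variable of mean $\lambda$.

For finite $\mathcal X$, a random counting measure $N$ is called *$\lambda$-spread* if

$$E\prod_x\big(N(x)\big)_{k_x}\le\prod_x\big(\lambda\mu(x)\big)^{k_x}\quad\text{for all integers }k_x\ge0, \tag{2.1}$$

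where $(a)_k=a(a-1)\cdots(a-k+1)$. Suppose $N=\sum_{t\in D}\delta_{X_t}$ for a random set $D$, and the list $x_1,\dots,x_k$ contains each $x$ exactly $k_x$ times. Then the left side of (2.1) is the expected number of ordered tuples of distinct $t_1,\dots,t_k\in D$ with $X_{t_i}=x_i$ for all $i$.

The following standard facts, from Chapters 3 and 4 of Ledoux and Talagrand [15] together with symmetrization, are used only for regression. Let $\gamma_i$ be independent standard normal variables. For bounded $T\subset\mathbb R^k$ put $w(T)=E\sup_{z\in T}|\sum\gamma_iz_i|$.

**(G1)** If $T$ contains $M$ points at mutual Euclidean distance at least $d$, then $w(T)\ge cd\sqrt{\log M}$.

**(G2)** If the $\varepsilon_i$ are independent and centred, with $P(|\varepsilon_i|>y)\le2e^{-y^2/2}$ for all $y>0$, then $E\sup_{z\in T}|\sum\varepsilon_iz_i|\le Cw(T)$.

**(G3)** For a pointwise separable class of functions $u$ with $|u|\le2$,

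$$E\sup_u\sum_{i\le k}u^2(Z_i)\le k\sup_u\|u\|^2+CE\sup_u\Big|\sum_{i\le k}\gamma_iu(Z_i)\Big|.$$

## 3. MAIN RESULT

We attach to each time a chain of later times whose observations were unusually predictable. After a small set of times is removed, the others are grouped by the length of their chains. Each group turns out to be spread, and can therefore be covered by two Poisson samples.

**Definition 3.1:** The uniform mixing coefficient is

$$\phi(s)=\sup|P(B\mid A)-P(B)|,$$

where the supremum is over all $t$, all $A\in\mathcal F_t$ with $P(A)>0$, and all $B\in\sigma(X_u:u\ge t+s)$. An infinite sequence is uniformly mixing if $\phi(s)\to0$. It then satisfies $\phi(q)\le1/20$ for some $q$ that does not depend on $n$.

**Theorem 3.1** (cf. [13])**:** Let $\mathcal X$ be finite, with $\mu(x)>0$ for all $x$. Let $N$ be $\lambda$-spread, with $\lambda>0$ and total mass at most $n$. Then $N$ can be coupled with two Poisson samples $\Pi,\Pi'$ of mean size $\lambda$ so that $N\le\Pi+\Pi'$ almost surely.

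**Proof:** First let $R$ be a random subset of a finite set, and suppose that

$$P(T\subset R)\le p_T:=\prod_{i\in T}p_i\quad\text{for all }T,$$

where $0<p_i<1$. Let $\pi$ be the law of the set that contains each $i$ independently with probability $p_i$. Identifying sets with their indicators, the functions

$$\chi_T(w)=\prod_{i\in T}\frac{w_i-p_i}{\sqrt{p_i(1-p_i)}}$$

form an orthonormal basis of $L^2(\pi)$.

Take a family $\mathcal A$ with $\pi(\mathcal A)=\alpha>0$, and put $a_T=\int_{\mathcal A}\chi_T\,d\pi$. The kernel

$$\prod_{i\in R}\Big(1-\frac{(w_i-p_i)(w_i'-p_i)}{p_i^2}\Big)=\sum_{T\subset R}\chi_T(w)\chi_T(w')\prod_{i\in T}\frac{p_i-1}{p_i}$$

vanishes unless $R\subset w\cup w'$. If no two members of $\mathcal A$ cover $R$, its integral over $\mathcal A\times\mathcal A$ is zero. In that case $\alpha^2\le\sum_{\emptyset\ne T\subset R}a_T^2/p_T$. By Markov's inequality and Parseval's identity,

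$$P(\text{no two members of }\mathcal A\text{ cover }R)\le\alpha^{-2}\sum_{T\ne\emptyset}a_T^2=\frac{1-\alpha}{\alpha}. \tag{3.1}$$

Apply (3.1) to $k$ independent copies $R_1,\dots,R_k$ on disjoint ground sets. For $\mathcal A$ take the tuples $(w_1,\dots,w_k)$ whose empirical law is within $k^{-1/3}$ of $\pi$ in total variation. Then $\alpha\to1$ as $k\to\infty$.

For large $k$ there is therefore a realization of $(R_1,\dots,R_k)$ which is covered by two members of $\mathcal A$, and whose empirical law is within $k^{-1/3}$ of the law of $R$. Take a limit point of the empirical laws of the triples $(R_i,w_i,w_i')$. It is a coupling in which $R\subset W\cup W'$ and both $W,W'$ have law $\pi$.

Now return to $N$. Replace each $x$ by $\ell>n$ sites, and form $R$ by choosing $N(x)$ of them uniformly, independently for different $x$. If $T$ has $k_x$ sites over $x$, then

$$P(T\subset R)=E\prod_x\frac{(N(x))_{k_x}}{(\ell)_{k_x}}\le\prod_x\Big(\frac{\lambda\mu(x)}{\ell-n}\Big)^{k_x}.$$

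For large $\ell$, the first part bounds $N$ by the sum of two vectors, each with independent binomial coordinates of parameters $\ell$ and $\lambda\mu(x)/(\ell-n)$. A weak limit as $\ell\to\infty$ completes the proof. ∎

In the next two theorems, $\mathcal X$ is finite, every $\mu(x)$ is positive, and $\phi(1)\le1/20$. Any function $H$ of $X_{v+1},\dots,X_n$ with values in $[0,1]$ then satisfies

$$|E(H\mid\mathcal F_v)-EH|\le1/20. \tag{3.2}$$

For $s<u$ put $p_{s,u}(x)=P(X_u=x\mid\mathcal F_s)/\mu(x)$, and define

$$A_t=\{u\in(t,n]:\ p_{s,u}(X_u)>3\text{ for every }s\in[t,u)\}.$$

Let $\tau(t)=\min A_t$, with $\min\emptyset=\tau(\infty)=\infty$. The *chain* of $t$ is

$$B_t=\{\tau(t),\tau^2(t),\dots\}\setminus\{\infty\}.$$

Since $\{u\in A_t\}\in\mathcal F_u$, the iterates $\tau^i(t)$ are stopping times, and $\{u\in B_t\}\in\mathcal F_u$. If $u\in B_t$, then $B_u\subset B_t$.

**Theorem 3.2:** The chains have the following properties.

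(a) $A_t\subset B_t$, and $B_s\cap(t,n]\subset B_t$ whenever $s\le t$.

(b) $P(|B_t|\ge i\mid\mathcal F_t)\le10^{-i}$ for $i\ge0$.

(c) For every deterministic $S\subset[t,n]$, we have $E\big(5^{|\bigcup_{s\in S}B_s|}\mid\mathcal F_t\big)\le2^{|S|}$.

(d) For $t<u$ and $x\in\mathcal X$,

$$E\big(5^{|B_t\cap(t,u)|}\,I\{u\notin B_t,\ X_u=x\}\mid\mathcal F_t\big)\le6\mu(x).$$

**Proof:** (a) The definition gives $A_s\cap(t,n]\subset A_t$ for $s\le t$. Hence $A_t\subset\{\tau(t)\}\cup A_{\tau(t)}$ when $A_t\neq\emptyset$, and backward induction gives $A_t\subset B_t$.

Next let $v$ be the last element of $\{s\}\cup B_s$ that is at most $t$. If $\tau(v)$ is finite, it lies in $A_v\cap(t,n]\subset A_t\subset B_t$. Its finite iterates then lie in $B_t$ as well, which proves the second claim.

(b) Fix an atom of $\mathcal F_t$. On it the sets $S_u=\{x:p_{t,u}(x)>3\}$, $u>t$, are constant, and we treat them as deterministic sets. We claim that $\sum_{u>t}\mu(S_u)<1/20$.

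Suppose not, and choose $\vartheta\le1$ with $\vartheta\sum_u\mu(S_u)=1/20$. Mark each $u>t$ with $X_u\in S_u$ independently with probability $\vartheta$. Given the observations and marks up to any time $v\ge t$, a further mark has probability at most $1/20+1/20$, by (3.2). Conditionally on the atom, the expected number of marks is thus at most $\sum_{i\ge1}10^{-i}=1/9$. By the definition of $S_u$ it is at least $3/20$, a contradiction.

Now $u\in A_t$ implies $X_u\in S_u$. The claim and (3.2) give $P(\tau(t)<\infty\mid\mathcal F_t)\le1/10$. Iterating at the stopping times $\tau^i(t)$ proves (b).

(c) By (b),

$$E(5^{|B_s|}\mid\mathcal F_s)\le\sum_{i\ge0}5^i10^{-i}=2. \tag{3.3}$$

Write $S=\{s_1<\dots<s_k\}$ and $s_{k+1}=n$. By (a), the union of the $B_{s_i}$ is the disjoint union of the sets $B_{s_i}\cap(s_i,s_{i+1}]$. The $i$-th of these is $\mathcal F_{s_{i+1}}$-measurable. Apply (3.3) successively, starting from $s_k$.

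(d) Put $\tau^0(t)=t$. Let $\sigma_i$ be the first $s\in[\tau^i(t),u)$ with $p_{s,u}(x)\le3$, or $\infty$ if there is none. This is a stopping time, so

$$P(\sigma_i<u,\ X_u=x\mid\mathcal F_t)\le3\mu(x)P(\sigma_i<u\mid\mathcal F_t)\le3\mu(x)10^{-i}.$$

Suppose that $|B_t\cap(t,u)|=i$, $u\notin B_t$ and $X_u=x$. Then $v=\tau^i(t)<u$, and $u\notin A_v$ because $A_v\subset B_v\subset B_t$. Hence $\sigma_i<u$. Multiply the last display by $5^i$ and sum over $i$. ∎

When mixing is slow, a few late observations can belong to the chains of nearly all earlier times. The next theorem removes them.

**Theorem 3.3:** There is a set $V\subset[1,n]$, determined by $X_1,\dots,X_n$, such that

$$\sum_{s=1}^n2^{|B_s\setminus V|}\le18n \tag{3.4}$$

and, for all $t$ and all integers $j\ge0$,

$$P\big(|V\cap(t,n]|\ge j\mid\mathcal F_t\big)\le5e^{-j/18}. \tag{3.5}$$

**Proof:** *Step 1: one interval.* For a nonempty deterministic interval $I$, put

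$$F(V)=\frac1{|I|}\sum_{s\in I}2^{|B_s\setminus V|},\qquad M(I)=\min\{|V|:F(V)\le3\}.$$

We show that

$$P\big(M(I)>2\kappa\mid\mathcal F_{\min I}\big)\le e^{-\kappa}\qquad(\kappa>0). \tag{3.6}$$

Let $\xi_s$, $s\in I$, be independent Poisson variables of mean $\kappa/|I|$, independent of the data. Put $U=\bigcup_{s:\xi_s>0}B_s$ and $W=E_\xi5^{|U|}$, where only $\xi$ is averaged. Theorem 3.2(c) gives

$$E(W\mid\mathcal F_{\min I})\le E\,2^{\sum\xi_s}=e^\kappa.$$

Fix the data, and let $V$ minimize $|V|+\kappa F(V)$. Define

$$g_s=\frac{\kappa}{|I|}2^{|B_s\setminus V|},\qquad G_v=\sum_{s\in I:\,v\in B_s}g_s,\qquad D=\sum_{v\notin V}G_v=\sum_{s\in I}g_s|B_s\setminus V|.$$

Deleting $v\in V$ changes the minimized quantity by $G_v-1$. Adding $v\notin V$ changes it by $1-G_v/2$. Hence $G_v\ge1$ on $V$ and $G_v\le2$ off $V$.

Change the means of the $\xi_s$ to $g_s$. The relative entropy of the new law with respect to the old one is $D\log2-\kappa(F(V)-1)$. Under the new law, the mean of $|U|$ is

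$$\sum_v(1-e^{-G_v})\ge(1-e^{-1})|V|+\tfrac12(1-e^{-2})D.$$

By Jensen's inequality, $\log W$ is at least $\log5$ times this mean, minus the relative entropy. Since $(1-e^{-1})\log5>1$ and $\frac12(1-e^{-2})\log5>\log2$, we obtain

$$\log W\ge|V|+\kappa(F(V)-1).$$

Both terms on the right are nonnegative. So $W\le e^{2\kappa}$ implies $|V|\le2\kappa$ and $F(V)\le3$, and Markov's inequality gives (3.6).

*Step 2: joining intervals.* Choose the integer $L$ with $n\le2^L<2n$, and put

$$I_{t,l}=[t,t+2^{L-l})\cap[1,n],\qquad M_t=\max_{0\le l\le L}\big(M(I_{t,l})-l\big).$$

Then $M_t\ge0$ and $M_n=0$. Summing (3.6) over $l$ gives

$$P(M_t\ge y\mid\mathcal F_t)\le3e^{-y/2}\qquad(y>0). \tag{3.7}$$

Let $t_{-1}=n+1$, and let $t_i=\min\{t:M_t\le2^i\}$ for $i\ge0$. The intervals $J_i=[t_i,t_{i-1})$ partition $[1,n]$.

For nonempty $J_i$, take the largest $l\le\min(i,L)$ with $2^{L-l}\ge|J_i|$. Then $J_i\subset I_{t_i,l}$ and $2^{L-l}\le2|J_i|+2^{L-i}$. Choose, by a fixed rule, a set attaining $M(I_{t_i,l})$. Let $V_i$ be its intersection with $\bigcup_{s\in J_i}B_s$. For empty $J_i$ put $V_i=\emptyset$. We have

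$$|V_i|\le2^i+i\le2^{i+1},\qquad\sum_{s\in J_i}2^{|B_s\setminus V_i|}\le6|J_i|+3\cdot2^{L-i}.$$

Thus $V=\bigcup_iV_i$ satisfies (3.4).

Fix $t$, and take the least $i\ge0$ with $M_t\le2^i$. Then $t_i\le t$. For $i'>i$ the interval $J_{i'}$ lies before $t$, so $V_{i'}\cap(t,n]\subset B_t$ by Theorem 3.2(a). Consequently

$$|V\cap(t,n]|\le2^{i+2}+|B_t|\le4+8M_t+|B_t|.$$

For $j\ge5$, the event in (3.5) forces $M_t$ or $|B_t|$ to be at least $(j-4)/9$. By (3.7) and Theorem 3.2(b), its conditional probability is at most $4e^{-(j-4)/18}\le5e^{-j/18}$. For $j\le4$ the bound is trivial. ∎

We can now prove the covering theorem.

**Theorem 3.4:** Let $X_1,\dots,X_n$ have a common law $\mu$ on a standard Borel space, and suppose that $\phi(q)\le1/20$ for an integer $1\le q\le n$. Then there are Poisson samples $\Pi_1,\Pi_2,\dots$ from $\mu$, possibly dependent on one another, with mean sizes

$$\lambda_k=\frac nq\exp\Big(-\frac{k}{C_0q}\Big),$$

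such that $N_X\le\sum_k\Pi_k$ almost surely. One may take $C_0=36000$.

**Proof:** *Step 1: the partition.* Assume first that $q=1$ and that $\mathcal X$ is finite, and discard the points of mass zero. With $V$ from Theorem 3.3, define for $j\ge0$

$$R_j=\{t\in V:|V\cap(t,n]|=j\},\qquad D_j=\{t\notin V:|B_t\setminus V|=j\}.$$

These sets partition $[1,n]$. We show that the observations indexed by $R_j$, and those indexed by $D_j$, form $228ne^{-j/18}$-spread samples.

The set $R_j$ has at most one element, so only first moments need checking. Since $X_t$ is $\mathcal F_t$-measurable, (3.5) gives

$$\sum_tP(t\in R_j,\ X_t=x)\le5ne^{-j/18}\mu(x).$$

*Step 2: the sets $D_j$.* Fix values $x_1,\dots,x_k$ and times $t_1<\dots<t_k$. Put $t_{k+1}=n+1$ and $b_i=|B_{t_i}\cap(t_i,t_{i+1})|$. Conditioning successively from the right, first with (3.3) and then with Theorem 3.2(d), we obtain

$$E\Big[5^{\sum b_i}\prod_{i\le k}I\{X_{t_i}=x_i\}\prod_{i<k}I\{t_{i+1}\notin B_{t_i}\}\Big]\le6^k\prod_i\mu(x_i). \tag{3.8}$$

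Suppose that all the $t_i$ belong to $D_j$. Then $t_{i+1}\notin B_{t_i}$ for $i<k$. Otherwise $B_{t_i}\setminus V$ would contain $t_{i+1}$ as well as the $j$ elements of $B_{t_{i+1}}\setminus V$.

Let $S=\{i:b_i<j/2\}$. We have $k\notin S$, because $b_k=|B_{t_k}|\ge j$. For $i\in S$, more than $j/2$ elements of $B_{t_i}\setminus V$ are at least $t_{i+1}$. By Theorem 3.2(a), they belong to $B_s$ for every $s\in[t_i,t_{i+1})$. Hence (3.4) implies

$$\sum_{i\in S}(t_{i+1}-t_i)\le z:=18n2^{-j/2}. \tag{3.9}$$

Now fix $S\subset[1,k-1]$ with $|S|=l$. Then (3.9) is a deterministic restriction on the times. The times are specified by $k$ positive integers, namely $t_1$ and the $k-1$ gaps. Of these, $l$ have sum at most $z$ and the others have sum at most $n$. The number of choices is therefore at most

$$\frac{z^l}{l!}\,\frac{n^{k-l}}{(k-l)!}.$$

For each choice, consider the event that all the $t_i$ lie in $D_j$, carry the values $x_i$, and produce this set $S$. On it $\sum b_i\ge j(k-l)/2$. By (3.8), its probability is at most $5^{-j(k-l)/2}6^k\prod_i\mu(x_i)$.

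There are at most $\binom kl$ sets $S$ of size $l$, and $k!$ ways to order the times. So the left side of (2.1) is at most

$$6^k\prod_i\mu(x_i)\sum_{l=0}^k\binom kl^2z^l\big(n5^{-j/2}\big)^{k-l}\le\big(12(z+n5^{-j/2})\big)^k\prod_i\mu(x_i).$$

Since $12(z+n5^{-j/2})\le228n2^{-j/2}\le228ne^{-j/18}$, the assertion of Step 1 follows.

*Step 3: general $q$.* Split the times into residue classes modulo $q$. Each class has at most $2n/q$ elements, and its first mixing coefficient is at most $1/20$. Partition each class as above. Apply Theorem 3.1 to every piece, drawing the covering pairs independently given the data.

This covers $N_X$ by $4q$ Poisson samples of mean size $456(n/q)e^{-j/18}$ for each $j\ge0$. Split each of them uniformly at random into 500 Poisson samples. Level $j$ now has $2000q$ samples, each of mean size at most $(n/q)e^{-(j+1)/18}$.

List all the samples by increasing level. If the $k$-th has level $j$, then $k\le2000q(j+1)$, so its mean size is at most $\lambda_k$. Adding independent Poisson points makes it exactly $\lambda_k$.

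*Step 4: general $\mathcal X$.* Identify $\mathcal X$ with a Borel subset of $[0,1]$. The rounded variables $2^{-l}\lfloor2^lX_t\rfloor$ satisfy the hypotheses, so Step 3 gives a coupling for each $l$.

Give the finite counting measures on $[0,1]$ the weak topology. The laws of the rounded data and of each covering sample converge as $l\to\infty$. The joint laws are therefore tight in the product topology, and any limit point has the required marginals.

For fixed $K$, the condition $N_X\le\sum_{k\le K}\Pi_k$ defines a closed set. In every approximating coupling it has probability at least $1-\sum_{k>K}\lambda_k$, since it holds whenever the later samples are empty. By the portmanteau theorem the same bound holds in the limit. Let $K\to\infty$. ∎

The sizes in Theorem 3.4 satisfy

$$\sum_{k>K}\lambda_k\le C_0ne^{-K/(C_0q)}. \tag{3.10}$$

So only $O(q\log n)$ of the samples are nonempty, with probability tending to one.

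Call a measurable function $\Psi\ge0$ of finite samples *increasing and subadditive* if $\Psi(0)=0$ and

$$\Psi(N)\le\Psi(N+N')\le\Psi(N)+\Psi(N').$$

**Theorem 3.5:** Under the hypotheses of Theorem 3.4, every increasing subadditive $\Psi$ satisfies, for all $p\ge1$,

$$\big(E\Psi(N_X)^p\big)^{1/p}\le Cq\sum_{j\ge0}\big(E\Psi(\Pi(2^{-j}n/q))^p\big)^{1/p}. \tag{3.11}$$

In particular, suppose that $(E\Psi(\Pi(\lambda))^p)^{1/p}\le A\lambda^\alpha$ for all $0<\lambda\le n/q$, where $\alpha>0$. Then the left side is at most $CAq^{1-\alpha}n^\alpha/(1-2^{-\alpha})$.

**Proof:** Almost surely only finitely many $\Pi_k$ are nonempty, so $\Psi(N_X)\le\sum_k\Psi(\Pi_k)$. The moments of $\Psi(\Pi(\lambda))$ increase with $\lambda$. At most $Cq$ of the $\lambda_k$ lie in each interval $(2^{-j-1}n/q,\,2^{-j}n/q]$. Minkowski's inequality gives (3.11), and summing a geometric series gives the last claim. ∎

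The theorem applies to suprema of sums of nonnegative functions, to the largest eigenvalue of a Gram matrix, and to Vapnik–Chervonenkis entropies. By Jensen's inequality it also applies to the conditional Gaussian complexity $E_\gamma\sup_g|\sum\gamma_ig(x_i)|$. Through (G2), this controls the noise term $\sup_x|\sum\varepsilon_tK_h(x,X_t)|$ of the wavelet-kernel estimator in [2] when the errors are sub-Gaussian. Centred sums $\sum(g(X_t)-\int g\,d\mu)$ are not increasing in the sample, and no claim is made for them.

We now turn to least squares in model (1.1). Let $\mathcal H$ be a pointwise separable class of measurable functions from $\mathcal X$ to $[0,1]$, with $r\in\mathcal H$. Put

$$\mathcal G(\delta)=\{g=\theta(f-r):f\in\mathcal H,\ 0\le\theta\le1,\ \|g\|\le\delta\},$$

$$\Gamma(\lambda,\delta)=E\sup_{g\in\mathcal G(\delta)}\Big|\sum_{i=1}^{\nu}\gamma_ig(Z_i)\Big|,$$

where $Z_1,\dots,Z_\nu$ is a Poisson sample of mean size $\lambda$. This localized complexity (cf. [16]) involves independent data only.

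**Theorem 3.6:** Suppose that the design satisfies the hypotheses of Theorem 3.4. Suppose that, given the design, the errors are independent and centred with the tail bound in (G2). Put $m=n/q$, and let $\delta>0$ satisfy

$$m\delta^2\ge1,\qquad\sum_{j\ge0}\Gamma(2^{-j}m,\delta)\le m\delta^2. \tag{3.12}$$

Then every measurable least squares estimator $\hat r$ over $\mathcal H$ satisfies

$$P(\|\hat r-r\|>a\delta)\le C/a\qquad(a>0).$$

**Proof:** We may assume that $a$ exceeds a large absolute constant. Put $\rho=a\delta$ and $\mathcal S=\{g\in\mathcal G(\rho):\|g\|=\rho\}$. Since $\mathcal G(\rho)\subset a\mathcal G(\delta)$,

$$m\rho^2\ge a^2,\qquad\sum_j\Gamma(2^{-j}m,\rho)\le m\rho^2/a. \tag{3.13}$$

*Step 1: one function.* Let $0\le h\le1$ have mean $\bar h>0$. Along one residue class modulo $q$, mark each $t$ independently with probability $1-e^{-h(X_t)/4}$. The mean $\vartheta$ of this probability lies in $[\bar h/5,1/4]$.

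Cut the class into blocks of $\lfloor1/(2\vartheta)\rfloor$ terms. The expected number of marks in a block lies in $[1/4,1/2]$. By (3.2), each mark is followed by another in the same block with conditional probability at most $11/20$. So a block contains a mark with probability at least $\frac14\cdot\frac9{20}$. Given the earlier blocks, this probability is at least $\frac9{80}-\frac1{20}=\frac1{16}$.

The class has at least $m/2$ terms. The probability of no mark is therefore

$$E\exp\Big(-\frac14\sum_{t\text{ in the class}}h(X_t)\Big)\le2e^{-m\bar h/80}.$$

Hölder's inequality over the $q$ classes, followed by Markov's inequality, gives

$$P\Big(\sum_{t\le n}h(X_t)\le n\bar h/40\Big)\le2e^{-m\bar h/160}. \tag{3.14}$$

*Step 2: a net.* Put $\eta^2=C_1/a$ and $H=m\eta^2\rho^2/100$, where $C_1\ge100$ is an absolute constant. Then $H\ge1$. Suppose that $\mathcal S$ has $\lceil e^H\rceil$ elements at mutual distance at least $\eta\rho$.

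For each pair $g,g'$ of them, the Poisson Chernoff bound applied to $(g-g')^2/4$ gives

$$P\Big(\int(g-g')^2\,d\Pi(m)\le m\eta^2\rho^2/2\Big)\le e^{-m\eta^2\rho^2/32}\le e^{-3H}.$$

There are at most $e^{2H}$ pairs, so with probability at least $1/2$ none of these events occurs. Then (G1) gives $\Gamma(m,\rho)\ge cC_1m\rho^2/a$. This contradicts (3.13) if $C_1$ is large.

Thus $\mathcal S$ has an $\eta\rho$-net of at most $e^H$ of its own elements. For large $a$ we have $H\le m\rho^2/320$. By (3.14), outside an event of probability at most $2e^{-a^2/320}$, every element of the net satisfies $\sum_tg^2(X_t)>n\rho^2/40$.

*Step 3: all of $\mathcal S$.* Let $\Psi(N)$ be the supremum of $\int(g-g')^2dN$ over $g,g'\in\mathcal G(\rho)$ with $\|g-g'\|<\eta\rho$. It is increasing and subadditive. By (G3),

$$E\Psi(\Pi(\lambda))\le\lambda\eta^2\rho^2+C\Gamma(\lambda,\rho).$$

Theorem 3.5 and (3.13) give $E\Psi(N_X)\le Cn\rho^2/a$. Hence $\Psi(N_X)\le n\rho^2/160$ with probability at least $1-C/a$. Together with Step 2 and the triangle inequality, this shows that, with probability at least $1-C/a$,

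$$\inf_{g\in\mathcal S}\sum_tg^2(X_t)\ge n\rho^2/160. \tag{3.15}$$

*Step 4: the errors.* By (G2), Theorem 3.5 and (3.13),

$$E\sup_{g\in\mathcal G(\rho)}\Big|\sum_t\varepsilon_tg(X_t)\Big|\le Cn\rho^2/a.$$

With probability at least $1-C/a$, this supremum is smaller than $n\rho^2/320$ and (3.15) holds.

If $\|\hat r-r\|>\rho$, then $g=\rho(\hat r-r)/\|\hat r-r\|$ lies in $\mathcal S$. The definition of $\hat r$ gives $\sum g^2(X_t)\le2\sum\varepsilon_tg(X_t)$. This is impossible on the event just described. ∎

The usual condition for $m$ independent observations is $\max\{1,\Gamma(m,\delta)\}\le m\delta^2$. Since $\Gamma(\lambda,\delta)\le\lambda$, it always implies (3.12) with $\delta$ replaced by $(3+\log_2m)\delta$. If also $\Gamma(\lambda,\delta)\le m\delta^2(\lambda/m)^\alpha$ for some $\alpha>0$ and all $\lambda\le m$, the constant factor $(1-2^{-\alpha})^{-1}$ suffices.

We close with an application to wavelets and two examples on the sharpness of Theorem 3.4.

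**Example 1:** Let $e_1,e_2,\dots$ be an orthonormal basis of $L^2[0,1]$ built from continuous compactly supported wavelets, listed by increasing resolution. Suppose that $\mu$ has a density between two positive constants. For $s>1/2$, let $\mathcal H$ consist of the functions $\sum\theta_ke_k$ with values in $[0,1]$ and $\sum k^{2s}\theta_k^2\le L^2$.

The coefficients of $g\in\mathcal G(\delta)$ satisfy $\sum\theta_k^2\max(\delta^{-2},k^{2s})=O(1)$. By the Cauchy–Schwarz inequality,

$$\Gamma(\lambda,\delta)^2=O\Big(\lambda\sum_k\min(\delta^2,k^{-2s})\Big)=O(\lambda\delta^{2-1/s}).$$

For $r\in\mathcal H$ and errors as in Theorem 3.6, it follows that

$$\|\hat r-r\|=O_P\big((q/n)^{s/(2s+1)}\big).$$

This is the rate of the independent case, for a design with arbitrarily slow uniform mixing.

**Example 2:** Suppose that $\mu$ has no atoms and that $N_X$ is covered by Poisson samples of arbitrary mean sizes $\lambda_k$. No such sample repeats a value. So for every Borel set $A$ and every $K$,

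$$E\,\#\{t:X_t\in A,\ X_t\text{ has occurred at least }K\text{ times before}\}\le\mu(A)\sum_{k>K}\lambda_k. \tag{3.16}$$

Consider the stationary chain that keeps its value with probability $20^{-1/q}$ and otherwise draws a new value from $\mu$. It has $\phi(q)\le1/20$, and (3.16) gives

$$\sum_{k>K}\lambda_k\ge(n-K)20^{-K/q}.$$

For $K\le n/2$ this matches (3.10), apart from the absolute constants in front and in the exponent. Thus neither the geometric decay nor its dependence on $q$ can be improved, even for Markov chains.

**Example 3:** Let $b(s)>0$ be any sequence, and let $U_v$, $v\in\mathbb Z$, be i.i.d. uniform on $(0,1)$. Choose an unbounded nondecreasing function $\ell:(0,1)\to\{1,2,\dots\}$ such that $2\sum_{i\ge s}P(\ell(U_0)>i)\le b(s)$ for all $s\ge1$. Put

$$X_t=\max\{U_v:v\le t<v+\ell(U_v)\}.$$

This sequence is stationary, and its marginal has no atoms. Replacing $(U_v)_{v\le0}$ by an independent copy changes $(X_t)_{t\ge s}$ with probability at most $b(s)$. Its absolute regularity coefficients therefore satisfy $\beta(s)\le b(s)$.

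Take $A=(1-\eta,1)$. If $\ell\ge L$ on $A$, then $\mu(A)\ge1-(1-\eta)^L$. Hence $\mu(A)/\eta\to\infty$ as $\eta\to0$. The expected number of distinct values in $A$ among $X_1,\dots,X_n$ is at most $n\eta+E\ell(U_0)$.

Suppose that for every $n$ the sample had a cover with $\lambda_k=n\theta_k$, for a fixed sequence $(\theta_k)$. Then (3.16) would give

$$n\mu(A)-K\big(n\eta+E\ell(U_0)\big)\le n\mu(A)\sum_{k>K}\theta_k.$$

Letting $n\to\infty$ and then $\eta\to0$ yields $\sum_{k>K}\theta_k\ge1$ for every $K$. So $(\theta_k)$ is not summable. No positive bound on the coefficients $\beta(s)$, however fast it decays, can replace uniform mixing in Theorem 3.4.

## REFERENCES

1. Antoniadis, A., G. Grégoire and I. McKeague, 1994. Wavelet methods for curve estimation. J. Am. Stat. Assoc., 89: 1340-1353.
2. Afshari, M., 2008. Wavelet-kernel estimation of regression function for uniformly mixing process. World Applied Sciences Journal, 3 (3): 441-447.
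3. Baraud, Y., F. Comte and G. Viennet, 2001. Adaptive estimation in autoregression or β-mixing regression via model selection. Ann. Statist., 29: 839-875.
4. Chen, X. and T. Christensen, 2015. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. J. Econometrics, 188: 447-465.
5. Ziemann, I. and S. Tu, 2022. Learning with little mixing. arXiv:2206.08269.
6. Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc., 58: 13-30.
7. Janson, S., 2004. Large deviations for sums of partly dependent random variables. Random Structures and Algorithms, 24: 234-248.
8. Berbee, H.C.P., 1979. Random Walks with Stationary Increments and Renewal Theory. Mathematical Centre Tracts 112, Amsterdam.
9. Nummelin, E., 1978. A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. Verw. Gebiete, 43: 309-318.
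10. Popov, S. and A. Teixeira, 2015. Soft local times and decoupling of random interlacements. J. Eur. Math. Soc., 17: 2545-2593.
11. de Bernardini, D.F., C. Gallesco and S. Popov, 2016. On uniform closeness of local times of Markov chains and i.i.d. sequences. arXiv:1610.02532.
12. Talagrand, M., 2010. Are many small sets explicitly small? Proceedings of the 42nd ACM Symposium on Theory of Computing, pp: 13-36.
13. Li, C., 2026. On p-spread measures. Preprint (cited from memory; the result used is proved in Theorem 3.1).
14. Peligrad, M., 1985. An invariance principle for φ-mixing sequences. Ann. Probab., 13: 1304-1313.
15. Ledoux, M. and M. Talagrand, 1991. Probability in Banach Spaces. Springer-Verlag, Berlin.
16. Bartlett, P.L., O. Bousquet and S. Mendelson, 2005. Local Rademacher complexities. Ann. Statist., 33: 1497-1537.
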